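# Greedy Solvable Relaxations of Knapsacks: How Many Matroids Are Needed

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A 0-1 knapsack is seldom a matroid, but it can be relaxed by a combination of several. Let $p$ be the least number such that every knapsack with $n$ items lies in a union of $p$ families, each an intersection of $m$ matroids on the items, whose sets weigh at most $1+\varepsilon$ times the capacity. For fixed $\varepsilon>0$ and large $n/\ln(2m)$ we prove
$$\ln p=\Theta\left(\frac{\ln n}{\ln (2m)}+\sqrt{\ln\frac{n}{\ln (2m)}}\right).$$
The lower bound holds for arbitrary matroids.

In the worst case, intersections alone need exponentially many matroids for every fixed $\varepsilon$. Unions alone need $n^{\Theta(1/\varepsilon)}$ matroids for $\varepsilon\le1/4$ and $n$ large, where $n^{O(1/\varepsilon^2)}$ was the known upper bound. With both operations, $\exp(\Theta(\sqrt{\ln n}))$ matroids are necessary and sufficient.

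**KEYWORDS:** 0-1 knapsack, matroids, matroid intersection, relaxations.

JANUARY 2027

## 1. INTRODUCTION

Take items $\mathcal N=\{1,\dots,n\}$ with rational weights $0<a_i\le 1$, scaled so that the capacity is 1. Write $a(S)=\sum_{i\in S}a_i$. The *knapsack* is the family of feasible sets
$$\mathcal K=\{S\subseteq\mathcal N: a(S)\le 1\}.$$
We identify a matroid with its family of independent sets.

Amado & Barcia (1992) call $\mathcal K$ *greedy solvable* when it is a matroid. This can be recognized in polynomial time, see Wolsey (1975) and Cerdeira & Barcia (1995). For the other knapsacks, Amado and Barcia use a matroid containing $\mathcal K$, and they ask for the best one.

We ask how well matroids can replace the knapsack constraint when several are allowed. We may intersect them, as in a cutting method, and take unions, as in a branching method.

**Definition 1.1:** A *$(p,m)$-relaxation* of $\mathcal K$ is a family
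$$\mathcal R=\mathcal I_1\cup\dots\cup\mathcal I_p\supseteq\mathcal K,$$
where each *piece* $\mathcal I_u$ is an intersection of at most $m$ matroids over $\mathcal N$. Its *load* is $\max\{a(S):S\in\mathcal R\}$. We denote by $P(n,m,\varepsilon)$ the least $p$ for which every knapsack with $n$ items has a $(p,m)$-relaxation of load at most $1+\varepsilon$.

Items can be deleted from all the matroids at once, so $P$ is nondecreasing in $n$. It is nonincreasing in $m$ and $\varepsilon$.

**Example 1.2:** Take one item of weight $1/2$ and $2r$ light items of weight $1/(2r)$. Then $\mathcal K$ is the union of two matroids: omit the first item, or take at most $r$ light ones. On the other hand, a matroid containing $\mathcal K$ has rank at least $n-1$, hence at most one circuit. Writing $\mathcal K$ as an intersection therefore takes $\binom{2r}{r+1}$ matroids, one per minimal infeasible set. This difficulty disappears if load $3/2$ is allowed.

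Every independence system is an intersection of matroids, see Korte & Hausmann (1978). Fekete, Firla & Spille (2003) study how many are needed for matchings, and de Vries & Vohra (2019) study approximation by one matroid from the inside.

The closest earlier result is Lemma 3.3 of Gupta, Nagarajan & Ravi (2010). Using an enumeration of Chekuri & Khanna (2005), it gives $P(n,1,\varepsilon)\le n^{O(1/\varepsilon^2)}$ for fixed $\varepsilon\le1$, and so reduces knapsack constraints to matroid constraints. We know of no earlier lower bound for this reduction.

Throughout the paper we put
$$\kappa=\frac{n}{\ln(2m)},\qquad h(\varepsilon)=\ln\left(1+\frac1\varepsilon\right).$$

**Theorem 1.3:** Fix $\varepsilon>0$ and write $h=h(\varepsilon)$ and $P=P(n,m,\varepsilon)$. Let $n$ and $m$ vary in any way such that $\kappa\to\infty$. Then:

(a) $\ln P=\Theta\big(\ln n/\ln(2m)+\sqrt{\ln\kappa}\big)$, with constants depending only on $\varepsilon$.

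(b) If $m\to\infty$ and $\ln m=o(\sqrt{\ln n})$, then $\ln P=(h+o(1))\ln n/\ln m$.

(c) If $\ln m\ge\sqrt{h\ln\kappa}$, then $(1-o(1))\sqrt{h\ln\kappa}\le\ln P\le(2+o(1))\sqrt{h\ln\kappa}$.

Thus the least total number $pm$ of matroids is $\exp(\Theta(\sqrt{\ln n}))$, which is eventually below every positive power of $n$. Raising $m$ from $\exp(\sqrt{\ln n})$ to $\exp(n^{0.99})$ changes $\ln P$ by only a constant factor.

Part (a) also holds if, instead of bounding the load, we require the optimum over $\mathcal R$ to be within a fixed factor $\alpha\ge2$ of the optimum over $\mathcal K$ for every nonnegative linear objective. Indeed, the objective $a$ forces load at most $\alpha$. Conversely, a set of weight at most $3/2$ splits into two feasible sets: start from singletons and merge parts while feasibility permits.

Sections 2 and 3 treat $m=1$ and $p=1$, with sharper dependence on the load. Sections 4 and 5 prove Theorem 1.3.

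## 2. UNIONS OF MATROIDS

We begin with pieces that are themselves greedy solvable. For $y\in\mathbb R_+^n$, think of $y_i$ as the size of slot $i$. Let $\mathcal T(y)$ consist of the sets whose items fit into distinct slots. This is a transversal matroid, and its sets weigh at most $\sum_i y_i$.

The next proof uses a standard count of rounded monotone sequences, found for instance in Chakrabarty & Swamy (2019).

**Proposition 2.1:** If $0<\varepsilon\le1/4$ and $n$ is large in terms of $\varepsilon$, then $P(n,1,\varepsilon)\le n^{6/\varepsilon}$.

**Proof:** Put $\delta=\varepsilon/4$. Group the indices $i$ by the value of $\lfloor\log_{1+\delta}i\rfloor$, and let $i^*$ be the first index in the group of $i$. Thus $i^*\le i<(1+\delta)i^*$.

Let $s_1\ge\dots\ge s_n$ be the weights of a feasible set $S$, padded with zeros. Let $y_i$ be the least number of the form $(\delta/n)(1+\delta)^r$, $r=0,1,\dots$, that is at least $s_{i^*}$. Then $S\in\mathcal T(y)$.

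For every $t\ge0$ we have $|\{i:s_{i^*}>t\}|\le(1+\delta)|\{i:s_i>t\}|$. Integrating over $t$ gives $\sum_i s_{i^*}\le1+\delta$, so
$$\sum_i y_i\le\delta+(1+\delta)^2\le1+\varepsilon .$$

The vector $y$ is nonincreasing and constant on groups. The number of groups and the number of possible values are both at most some $g=\ln n/\ln(1+\delta)+O_\varepsilon(1)$. Hence at most $2^{2g}$ vectors occur. Finally, $2\ln2/\ln(1+\delta)<6/\varepsilon$. □

**Proposition 2.2:** If $0<\varepsilon\le1/4$ and $n$ is large in terms of $\varepsilon$, then $P(n,1,\varepsilon)\ge n^{1/(60\varepsilon)}$.

**Proof:** Put $\delta=8\varepsilon$ and let $D$ be even. Starting from $N_0=1$, define $d_r=\lceil\delta N_{r-1}\rceil$ and $N_r=N_{r-1}+d_r$ for $r=1,\dots,D$. Set
$$\Lambda=\sum_{r=1}^D\frac{N_{r-1}}{d_r}\le\frac D\delta,\qquad \gamma=\frac1{\Lambda+D/2}.$$
Class $r$ has $N_r$ items of weight $\gamma\sum_{s=r}^D1/d_s$. If $E_r$ is the union of the first $r$ classes, then
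$$a(S)=\gamma\sum_{r=1}^D|S\cap E_r|/d_r .$$

For each $U\subseteq\{1,\dots,D\}$ of size $D/2$, choose $S_U$ with $|S_U\cap E_r|$ equal to $N_r$ for $r\in U$ and to $N_{r-1}$ otherwise. This is possible because these targets are nondecreasing and the $r$-th is at most $N_r$. We have $a(S_U)=1$. Since $S_U$ contains an item of class 1, all weights are at most 1.

Suppose a matroid of the relaxation contains some of the $S_U$, and let $V$ be the union of the corresponding sets $U$. The greedy algorithm finds an independent set that meets every $E_r$ in a basis of $E_r$. Its weight is at least $\gamma(\Lambda+|V|)$. Therefore
$$|V|\le D/2+\varepsilon(\Lambda+D/2)\le3D/4,$$
and the matroid contains at most a fraction $(3/4)^{D/2}$ of the $S_U$.

There are at most $D(1+1/\delta)(1+\delta)^D$ items, so we may take $D\ge(1-o(1))\ln n/(8\varepsilon)$. The result follows from $\ln(4/3)/16>1/60$. □

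## 3. INTERSECTIONS OF MATROIDS

Now let $p=1$. A nonempty set $D$ can be forbidden by the single matroid $\{S:|S\cap D|\le|D|-1\}$. We first see how far this takes us.

**Lemma 3.1:** Let $k$ be the largest integer in $[1,n]$ with $\sum_{i=2}^k\binom ni\le m/2$. For large $\kappa$,
$$\ln(n/k)\le\ln\kappa+\ln\ln\kappa+O(1).$$

**Proof:** We may assume $k<n$. By maximality, $m/2<(en/(k+1))^{k+1}\le(en/k)^{2k}$. Hence $\ln(2m)\le4k\ln(en/k)$, that is, $(n/k)/\ln(en/k)\le4\kappa$. This gives $n/k=O(\kappa\ln\kappa)$. □

With this $k$, call an item *heavy* if its weight exceeds $1/k$.

**Proposition 3.2:** As $\kappa\to\infty$, every knapsack has a $(1,m)$-relaxation of load at most $(1+o(1))\ln\kappa$.

**Proof:** The minimal infeasible sets of heavy items have between 2 and $k$ elements. Forbid them using at most $m/2$ matroids. On the other items impose $\mathcal T(y)$ with $y_i=\min(1/k,1/i)$. Every feasible set passes these tests, and the load is at most $2+\ln(n/k)$. □

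An arbitrary matroid may have exponentially many circuits, so a lower bound needs a different idea from Example 1.2. We follow the *nullity* $\nu(S)=|S|-\operatorname{rank}(S)$ under random deletions, in the spirit of the matroid sampling of Karger (1998).

Adding an element raises the nullity by 0 or 1. Deleting an element of $S$ lowers it exactly when that element lies in a circuit contained in $S$.

**Lemma 3.3:** Let $A$ and $X$ be disjoint sets in a matroid. Delete each $i\in X$ at an independent exponential time of rate $\pi_i$, and let $X_t$ be what remains at time $t$. Let $Z_t$ be the set of elements of $X_t$ that lie in a circuit contained in $A\cup X_t$. For $z>1$ and $s\ge0$ put
$$\varphi_t=\begin{cases}z^{\nu(A\cup X_t)}&\text{if }\pi(Z_t)>s,\\0&\text{otherwise.}\end{cases}$$
Then $\mathbb E\varphi_t\le e^{-(1-1/z)st}\varphi_0$.

**Proof:** The set $Z_t$ only shrinks, so no deletion increases $\varphi_t$. When $\varphi_t>0$, deletions from $Z_t$ occur at total rate greater than $s$, and each divides $\varphi_t$ by $z$ or makes it zero. For this finite Markov chain we get $\frac d{dt}\mathbb E\varphi_t\le-(1-1/z)s\,\mathbb E\varphi_t$. □

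**Proposition 3.4:** As $\kappa\to\infty$, every $(1,m)$-relaxation of the knapsack with weights $a_i=1/i$ has load at least $(1/e-o(1))\ln\kappa$.

**Proof:** Fix $z>1$ and $\delta>0$, and put $\rho=ze^{1-z}<1$. Choose a positive integer $r=O(\ln(2m))$ with
$$m\,e^{-(z-1)r}\rho/(1-\rho)\le\delta .$$

Start from the empty set and perform rounds $i=n,n-1,\dots,1$. In round $i$, first insert item $i$ if $i>r$. Then, for a time $z$, delete the present items at rates equal to their weights. Item $i>r$ is exposed for a total time $zi$. Hence the final set $T$ contains each such item independently with probability $e^{-z}$.

Consider one of the $m$ matroids. Let $\varphi$ be $z^{\nu}$ if the current set is dependent, and 0 otherwise. Every circuit weighs more than 1, so this is the quantity of Lemma 3.3 with $A=\emptyset$, $\pi=a$ and $s=1$. A deletion phase therefore multiplies $\mathbb E\varphi$ by at most $e^{1-z}$. An insertion replaces $\varphi$ by at most $z(\varphi+1)$.

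By induction, $\mathbb E\varphi\le\rho/(1-\rho)$ after each round $i>r$. The last $r$ rounds bring it down to at most $\delta/m$. So $T$ is independent in all $m$ matroids with probability at least $1-\delta$.

Let $H=\sum_{i=r+1}^n1/i\ge\ln\kappa-O(1)$. Since $a(T)\le H$ and $\mathbb Ea(T)=e^{-z}H$, some common independent set weighs at least $(e^{-z}-\delta)H$. We may take $z$ arbitrarily close to 1 and $\delta$ arbitrarily close to 0. □

## 4. UNIONS OF INTERSECTIONS: A CONSTRUCTION

If the items are divided into $L$ groups, a feasible set distributes its weight according to a point of the simplex $\Delta_L=\{x\in\mathbb R_+^L:\sum_j x_j\le1\}$. Each piece will assign a budget to each group.

Let $B(L,\varepsilon)$ be the least size of a list of vectors $y\in\mathbb R^L_+$, each of sum at most $1+\varepsilon$, such that every $x\in\Delta_L$ satisfies $x\le y$ for some $y$ in the list. It is nondecreasing in $L$. The two distributions in the next proof are those of the exponential noise channel, see Verdú (1996).

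**Lemma 4.1:** For fixed $\varepsilon>0$ and $L\to\infty$, $\ln B(L,\varepsilon)=(h(\varepsilon)+o(1))L$.

**Proof:** *Lower bound.* Put $\lambda=1+\varepsilon$. Let $X_1,\dots,X_L$ be independent, each with an atom $\varepsilon/\lambda$ at 0 and density $\lambda^{-2}e^{-x/\lambda}$ on $(0,\infty)$. Direct integration gives $\mathbb EX_j=1$, $\mathbb EX_j^2=2\lambda$ and
$$\mathbb E\big[e^{X_j/\varepsilon}\,\mathbf 1(X_j\le v)\big]=(\varepsilon/\lambda)\,e^{v/(\varepsilon\lambda)}\qquad(v\ge0).$$

Put $s=2\sqrt{\lambda L}$. By Chebyshev's inequality the event $\mathcal E=\{|\sum_jX_j-L|\le s\}$ has probability at least $1/2$. On it, $X/(L+s)\in\Delta_L$. For $y\ge0$ of sum at most $\lambda$,
$$\Pr[\mathcal E\text{ and }X\le(L+s)y]\le e^{-(L-s)/\varepsilon}(\varepsilon/\lambda)^Le^{(L+s)/\varepsilon}=e^{-h(\varepsilon)L+2s/\varepsilon}.$$
Hence $B(L,\varepsilon)\ge\frac12e^{h(\varepsilon)L-2s/\varepsilon}$.

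*Upper bound.* Fix $0<\eta<\varepsilon$ and put $\mu=1+\eta$. Let $\Gamma$ be the set of nonnegative vectors of sum 1 whose coordinates are multiples of $1/(L^2+L)$. Rounding up to multiples of $1/L^2$ shows that every point of $\Delta_L$ is dominated by $(1+1/L)x$ for some $x\in\Gamma$.

Let $Y$ have independent exponential coordinates of mean $\mu/L$. For $x\in\Gamma$, lack of memory gives
$$\Pr\Big[Y\ge x,\ \sum_jY_j\le\mu\Big]=e^{-L/\mu}\Pr[\operatorname{Poisson}(\eta L/\mu)\ge L]\ge e^{-L}\frac{(\eta L/\mu)^L}{L!}\ge\frac{e^{-h(\eta)L}}{e\sqrt L}.$$

Take $\lceil L^2e^{h(\eta)L}\rceil$ independent samples and keep those of sum at most $\mu$. Since $\ln|\Gamma|=O(L\ln L)$, for large $L$ they dominate all of $\Gamma$ with positive probability. Multiplied by $1+1/L$, they have sum at most $1+\varepsilon$ and dominate $\Delta_L$. Now let $\eta$ approach $\varepsilon$. □

It pays to have few groups. One cardinality constraint controls the weight of a group only if its items weigh nearly the same. With $O(R)$ cardinality constraints we can handle weights that differ by a factor $R$, at the price of about $R$ times as many pieces. The random tests below resemble those used for approximate counting by Ajtai (1983).

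**Proposition 4.2:** Fix $\varepsilon>0$ and $h'>h(\varepsilon)$. There is $\delta>0$ such that, for large $\kappa$ and every integer $R$ with $2\le R\le\min(\delta m/2,\kappa)$,
$$\ln P(n,m,\varepsilon)\le h'\,\frac{\ln\kappa}{\ln R}+\ln R+O(\ln\ln\kappa).$$
The implied constant depends only on $\varepsilon$ and $h'$. Partition matroids suffice.

**Proof:** Choose $0<\eta<\varepsilon$ with $h(\eta)<h'$. Choose $\delta<1$, with $1/\delta$ an integer, such that $(1+\delta)(1+\eta)+2\delta\le1+\varepsilon$. Take $k$ from Lemma 3.1 and put
$$\ell=\ln\kappa,\qquad t=R/\delta,\qquad L=\left\lceil\frac{\ln(n/(\delta k))}{\ln R}\right\rceil,\qquad\alpha_j=\frac{R^{1-j}}{k\ell^4}.$$
Then $t\le m/2$ and $L\le\ell/\ln R+O(\ln\ell)$. Divide the items as follows.

- The heavy items form one group.
- The items with weights in $(\alpha_1,1/k]$ form $w=O(\ln\ell)$ *narrow* groups, within which weights differ by a factor of at most $1+\delta$.
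- The items with weights in $(\alpha_j/R,\alpha_j]$ form the $j$-th *wide* group, for $j=1,\dots,L$.
- The remaining items weigh at most $\delta/n$ each and are left unconstrained.

*Tests for a wide group.* Fix a wide group and write $\alpha=\alpha_j$. A *system* consists of $t$ subsets $G_1,\dots,G_t$ of the group, with item $i$ in exactly $d_i=\lceil ta_i/\alpha\rceil$ of them. Note that $d_i\le t$. Also $d_i\le(1+\delta)ta_i/\alpha$, because $ta_i/\alpha>1/\delta$. By averaging, every subset $S$ of the group satisfies
$$a(S)\le\alpha\max_v|S\cap G_v|.\tag{1}$$
Call the system *good* for $S$ if
$$\alpha\max_v|S\cap G_v|\le(1+\delta)a(S)+\delta/L .$$

We claim that there are $q=O(R\ell^4)$ systems such that, for each feasible subset $S$ of the group, fewer than $q/L$ of them are not good for $S$.

Choose the systems independently, placing each item independently in a uniformly random $d_i$ of the $t$ sets. Then $|S\cap G_v|$ is a sum of independent 0-1 variables with mean $\mu\le(1+\delta)a(S)/\alpha\le2/\alpha$. By the Chernoff bound it exceeds $\mu+s$ with probability at most $\exp(-s^2/(2\mu+s))$. For $s=\delta/(L\alpha)$ this is at most $e^{-2\beta}$, where
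$$\beta=\frac{\delta^2}{10L^2\alpha}=\Omega(\ell^2).$$

For large $\kappa$ we have $\beta\ge\max(\ln t,2L)$. So one system fails for $S$ with probability at most $e^{-\beta}$. At least $q/L$ systems fail with probability at most $2^qe^{-\beta q/L}\le e^{-\beta q/(2L)}$.

A feasible subset of the group has at most $R/\alpha$ items, and $R/\alpha\ge k$. There are therefore at most $(en/k)^{R/\alpha}$ such subsets. A union bound proves the claim for any integer $q>20L^3\delta^{-2}R\ln(en/k)$. We use the least such $q$ for every wide group.

*The pieces.* Take a list attaining $B(1+w+L,\eta)$, with one coordinate per group, and truncate its entries at 1. For each vector $y$ of the list and each $u\in\{1,\dots,q\}$ we define a piece. Writing $b$ for the budget that $y$ gives to a group, we impose these constraints.

- In the heavy group, forbid all minimal sets of weight greater than $b$. They have at most $k$ elements.
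- In a narrow group with least weight $a_{\min}$, allow at most $\lfloor b/a_{\min}\rfloor$ items.
- In a wide group, allow at most $\lfloor((1+\delta)b+\delta/L)/\alpha\rfloor$ items from each set of its $u$-th system.

By (1), every set of the piece weighs at most $(1+\delta)(1+\eta)+2\delta\le1+\varepsilon$.

Given a feasible set, choose $y$ dominating its group weights. Each wide group rules out fewer than $q/L$ values of $u$, so some $u$ is good for all of them. The set belongs to the corresponding piece.

Cardinality constraints on disjoint sets form one partition matroid. Hence $t$ matroids hold all the constraints of the wide and narrow groups, together with the forbidden heavy singletons. The other forbidden heavy sets take at most $m/2$ matroids. Finally, there are $q\,B(1+w+L,\eta)$ pieces, and Lemma 4.1 gives the stated bound. □

## 5. UNIONS OF INTERSECTIONS: LOWER BOUNDS

The *layered knapsack* with integer parameters $n_1$, $R\ge2$ and $L$ has classes $C_1,\dots,C_L$. Class $C_j$ has $n_j=n_1R^{j-1}$ items of weight $1/n_j$. There are at most $2n_L$ items in all. We write $C_{<j}=C_1\cup\dots\cup C_{j-1}$, so that $|C_{<j}|\le n_j/(R-1)$.

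We show that, for large $R$, a piece can take from all classes at once nearly as much as it can take from each separately. The pieces then yield a list as in Lemma 4.1.

In this section $\delta\le1/4$ is the reciprocal of an integer, and $\varepsilon_\delta$ is defined by
$$1+\varepsilon_\delta=\frac{e^\delta(1+\varepsilon+\delta)+\delta}{1-2\delta}.$$
Thus $\varepsilon_\delta\to\varepsilon$ as $\delta\to0$. When $m$ is small, augmentation is enough.

**Proposition 5.1:** If $2(1+m/\delta)^L\le n$, then $P(n,m,\varepsilon)\ge B(L,\varepsilon_\delta)$.

**Proof:** Use the layered knapsack with $n_1=R=1+m/\delta$, and a relaxation of load at most $1+\varepsilon$. Fix a piece. Let $S_j$ be a largest subset of $C_j$ in it, and put $y_j=a(S_j)$.

We build a set $I$ in the piece by treating $j=1,\dots,L$ in order, starting from $I=\emptyset$. In each of the $m$ matroids, the current $I$ can be augmented by all but at most $|I|$ elements of $S_j$. Discard all these exceptions and add the rest of $S_j$ to $I$. The weight discarded at step $j$ is at most $m\sum_{i<j}y_iR^{i-j}$.

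The total loss is at most $\frac m{R-1}\sum_iy_i=\delta\sum_iy_i$. Hence $\sum_jy_j\le(1+\varepsilon)/(1-\delta)$.

For $x\in\Delta_L$, a set with $\lfloor x_jn_j\rfloor$ items from each $C_j$ is feasible. The piece containing it has $x_j\le y_j+1/n_j$ for all $j$. As $\sum_j1/n_j\le\delta$, the vectors $(y_j+1/n_j)_j$ have sum at most $1+\varepsilon_\delta$ and dominate $\Delta_L$. □

When $m$ is large, the discarded elements could be all of $S_j$. The next proposition uses a ratio $R$ that involves the number of pieces in place of $m$.

**Proposition 5.2:** Let $p=P(n,m,\varepsilon)$ and $R=1+8pL^3/\delta^3$. If $R^{L+2}\le\kappa$, then $p\ge B(L,\varepsilon_\delta)$.

**Proof:** Put
$$\omega=\frac{\delta^2}{2pL^2},\qquad\theta=\frac{\delta\omega}{4L}=\frac1{R-1},\qquad n_1=\lceil2\theta^{-2}\ln(8Lmp)\rceil .$$
We have $n_1\le3R^2\ln(8Lmp)\le12LpR^2\ln(2m)$. So the layered knapsack has at most $R^{L+2}\ln(2m)\le n$ items. Take a $(p,m)$-relaxation of it with load at most $1+\varepsilon$. Note that
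$$e^{-\theta^2n_j/2}\le\frac1{8Lmp}\quad\text{for all }j.\tag{2}$$

Let $C_j(x)$ denote a random subset of $C_j$ containing each item independently with probability $x$. Any random set of items with independent memberships has a weight of variance at most $\sum_j1/(4n_j)\le\delta^2/4$. Consequently,
$$\text{its weight is within }\delta\text{ of its mean with probability at least }3/4.\tag{3}$$

*Step 1: making the pieces stable.* For $F\in\mathcal I_u$, let $y_{uj}(F)$ be the largest $x\in[0,1]$ with
$$\Pr[F\cup C_j(x)\in\mathcal I_u]\ge\frac1{2p}.$$
It exists because this probability is continuous, nonincreasing in $x$, and equal to 1 at $x=0$. For $F\notin\mathcal I_u$ put $y_{uj}(F)=-1$. None of these numbers increases when $F$ grows.

Call a set $W$ *light* if $a(W)\le\omega$. Start from $F=\emptyset$. As long as adding a light set lowers some $y_{uj}(F)$ by more than $\delta/L$, add that set to $F$. The sum of all the $y_{uj}$ stays in $[-pL,pL]$, so there are at most $2pL^2/\delta$ steps. The final set $F$ satisfies $a(F)\le\delta$. Writing $y_{uj}=y_{uj}(F)$, we have
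$$y_{uj}(F\cup W)\ge y_{uj}-\delta/L\quad\text{for all }u,j\text{ and all light }W.\tag{4}$$
Call $u$ *active* if $F\in\mathcal I_u$.

*Step 2: the active pieces cover the simplex.* Let $x\in\Delta_L$. By (3), the set $F\cup\bigcup_jC_j((1-2\delta)x_j)$ is feasible with probability at least $3/4$. Some piece $\mathcal I_u$ therefore contains it with probability at least $1/(2p)$. Pieces are closed under taking subsets, so $u$ is active and $y_{uj}\ge(1-2\delta)x_j$ for all $j$.

Thus the vectors $(y_{uj}/(1-2\delta))_j$, with $u$ active, dominate $\Delta_L$. It remains to prove that every active $u$ satisfies
$$\sum_jy_{uj}\le e^\delta(1+\varepsilon+\delta)+\delta.\tag{5}$$

*Step 3: a random set drawn from all classes.* Fix an active $u$ and put $x_j=\max(0,y_{uj}-\delta/L)$. By (4), every light $W$ satisfies
$$F\cup W\in\mathcal I_u\quad\text{and}\quad\Pr[F\cup W\cup C_j(x_j)\in\mathcal I_u]\ge\frac1{2p}.\tag{6}$$
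Draw $X_j=C_j(x_j)$ independently for each $j$. Obtain $T_j$ from $X_j$ by deleting items at rate 1 for a time $\delta$, and let $T=\bigcup_jT_j$.

Fix one of the matroids defining $\mathcal I_u$, with nullity $\nu$. We show that $F\cup T$ is dependent in it with probability at most $1/(4m)$.

Set $W_{L+1}=\emptyset$. For $j=L,\dots,1$ put $A_j=F\cup C_{<j}\cup W_{j+1}$. Let $Z_j$ be the set of elements of $T_j\setminus F$ lying in a circuit contained in $A_j\cup T_j$, and put $W_j=W_{j+1}\cup Z_j$. These definitions use the whole classes $C_{<j}$. Hence $W_{j+1}$ depends only on the random choices in the classes after $j$.

Every circuit $D\subseteq F\cup T$ lies in $F\cup W_1$. To see this, suppose $D\subseteq F\cup T_1\cup\dots\cup T_j\cup W_{j+1}$, as is the case for $j=L$. Then $D\subseteq A_j\cup T_j$, so the elements of $D$ in $T_j\setminus F$ belong to $Z_j$. This gives the same inclusion for $j-1$, and we continue down to $j=0$.

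By (6), $F\cup T$ is therefore independent whenever $W_1$ is light.

*Step 4: each $Z_j$ is small.* Condition on the choices in the classes after $j$, and suppose that $W_{j+1}$ is light. The variable $f=\nu(F\cup W_{j+1}\cup X_j)$ is a function of $n_j$ independent bits, and changing one bit changes it by at most 1. The bounded differences inequality, see McDiarmid (1989), says that each of $\Pr[f\ge\mathbb Ef+s]$ and $\Pr[f\le\mathbb Ef-s]$ is at most $e^{-2s^2/n_j}$.

By (6), $f=0$ with probability at least $1/(2p)$. The lower tail bound and (2) then force $\mathbb Ef<\theta n_j/2$. The upper tail bound gives $f\le\theta n_j$ except with probability at most $1/(8Lmp)$. When $f\le\theta n_j$,
$$\nu(A_j\cup X_j)\le f+|C_{<j}|\le2\theta n_j .$$

For such an $X_j$, apply Lemma 3.3 to $A_j$ and $X_j\setminus F$, with unit rates, $z=2$, $t=\delta$ and $s=\omega n_j/L$. Since $\delta s=4\theta n_j$,
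$$\Pr[\,|Z_j|>\omega n_j/L\,]\le(2/e)^{2\theta n_j}\le e^{-\theta^2n_j/2}\le\frac1{8Lmp}.$$

Hence, if $W_{j+1}$ is light, $a(Z_j)\le\omega/L$ except with probability at most $1/(4Lm)$. As long as no step has failed, $W_{j+1}$ is indeed light. Summing over $j$, we find that $W_1$ is light except with probability at most $1/(4m)$, as required in Step 3.

*Step 5: conclusion.* The distribution of $T$ does not depend on the matroid fixed in Step 3. So $F\cup T\in\mathcal I_u$ with probability at least $3/4$. By (3), $a(T)\ge e^{-\delta}\sum_jx_j-\delta$ with probability at least $3/4$. Some outcome has both properties, and therefore
$$1+\varepsilon\ge e^{-\delta}\Big(\sum_jy_{uj}-\delta\Big)-\delta .$$
This is (5). □

**Proof of Theorem 1.3:** *Lower bounds.* We first show that, for all $m$,
$$\ln P\ge(1-o(1))\sqrt{h\ln\kappa}.\tag{7}$$
Fix $0<\gamma<1$ and choose $\delta$ with $h(\varepsilon_\delta)>\gamma h$. Suppose that $\ln P\le\gamma\sqrt{h\ln\kappa}$, and put $L=\lfloor\sqrt{\ln\kappa/h}\rfloor$. The ratio in Proposition 5.2 has $\ln R=\ln P+O(\ln L)$, so $(L+2)\ln R\le(\gamma+o(1))\ln\kappa$. For large $\kappa$ that proposition applies. With Lemma 4.1 it gives $\ln P\ge(h(\varepsilon_\delta)-o(1))L>\gamma\sqrt{h\ln\kappa}$, a contradiction. This proves (7) and the lower bound in (c).

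If $\ln n/\ln(2m)\to\infty$, Proposition 5.1 and Lemma 4.1 give
$$\ln P\ge(h(\varepsilon_\delta)-o(1))\frac{\ln n}{\ln(1+m/\delta)}.$$
Taking $\delta$ arbitrarily small proves the lower bound in (b). With $\delta=1/4$ we get $\ln P=\Omega(\ln n/\ln(2m))$ once this ratio exceeds a constant. Together with (7), that proves the lower bound in (a).

*Upper bounds.* Fix $h'>h$ and take $\delta$ from Proposition 4.2. If $m<4/\delta$, Proposition 2.1 with $\min(\varepsilon,1/4)$ gives $\ln P=O(\ln n)$, as (a) requires. Otherwise apply Proposition 4.2 with
$$R=\min\big(\lfloor\delta m/2\rfloor,\ \lceil e^{\sqrt{h\ln\kappa}}\rceil\big).$$
This gives the upper bound in (a).

In case (b) we have $\ln R\sim\ln m$ and $\ln\kappa\sim\ln n$, and the first term of the bound dominates. In case (c) we have $\ln R\sim\sqrt{h\ln\kappa}$. Since $h'$ may be arbitrarily close to $h$, both upper bounds follow. □

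## 6. CONCLUSIONS

For a fixed tolerance on the capacity and large $n/\ln(2m)$, we have determined how many pieces of $m$ matroids are needed to replace a knapsack, up to a constant factor in the exponent. Partition and transversal matroids already attain this order, and arbitrary matroids cannot improve on it.

The results concern the worst case over knapsacks, with matroids defined on the items themselves. They do not bound the Lagrangean value of Amado & Barcia (1992), which also keeps the knapsack constraint. The construction of Section 4 is probabilistic, and we have not derandomized it.

Three quantities remain undetermined: the constant between 1 and 2 in Theorem 1.3(c), the constant between $1/e$ and 1 in Section 3, and the dependence on $\varepsilon$ for a fixed $m\ge2$. The case $m=2$ is of particular interest, since its pieces can still be optimized over by matroid intersection.
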